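# A Sharp Threshold for Gap Reduction in Full Nesterov-Todd Step Infeasible Interior-Point Algorithms for Semi-Definite Optimization

Claude

*Autonomous unpublished manuscript*

We determine the order of the iteration count of a full Nesterov-Todd step infeasible interior-point algorithm on every semi-definite pair in which neither problem is strongly infeasible. Each such pair has a rational exponent $\rho\ge 0$, the rate at which its smallest $\varepsilon$-solution grows as $\varepsilon\to0$. Let both residuals be reduced by a common factor $\nu$ while the duality gap is kept of order $\nu^\kappa$, where $0<\kappa\le1$. For a fixed instance and $\nu\to0$, the algorithm takes $\Theta(\log(1/\nu))$ steps if $\kappa\le1-\rho$, and $\Theta(\nu^{-(\rho+\kappa-1)/2})$ steps otherwise. The second count is a lower bound for all methods that reduce the residuals in this way along line segments with gap $O(\nu^\kappa)$. Polynomial arcs of fixed degree in $\nu$ still need a power of $1/\nu$. A variant of the algorithm attains the threshold without knowing $\rho$, in $O((1+\rho)\sqrt n\log(1/\nu))$ steps. If the primal is feasible and the dual strictly feasible, the threshold is the Hölder exponent of the optimal value, and its least value for singularity degree $d$ is $2^{-d}$.

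**Keywords:** *Infeasible interior-point algorithm, Semi-definite optimization, Full Nesterov-Todd step, Singularity degree, Lower complexity bound.*

## 1. Introduction

Throughout, $S^n$ is the space of real symmetric $n\times n$ matrices, $A\bullet B=\mathrm{Tr}(AB)$, and $E$ is the identity matrix. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. Given linearly independent $A_1,\dots,A_m\in S^n$, put $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y=\sum_i y_iA_i$.

Our subject is the semi-definite optimization (SDO) problem
$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\}\tag{P}$$
together with its dual
$$\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.\tag{D}$$
We call $X\bullet S$ the *gap* of $(X,S)$. A triple $(X,y,S)$ with $X,S\succeq0$ is an *$\varepsilon$-solution* if none of $\|b-\mathcal AX\|$, $\|C-\mathcal A^*y-S\|_F$ and $X\bullet S$ exceeds $\varepsilon$.

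An infeasible interior-point method (IIPM) usually starts from $\xi(E,0,E)$ with $\xi>0$. After dividing $b$ and $C$ by $\xi$, we may take $\xi=1$. The initial residuals are then $r_p^0=b-\mathcal AE$ and $r_d^0=C-E$, and the iterates satisfy
$$b-\mathcal AX=\nu r_p^0,\qquad C-\mathcal A^*y-S=\nu r_d^0,\qquad X,S\succeq0,\tag{1}$$
for some *level* $\nu\in[0,1]$. These are the constraints of a perturbed primal-dual pair. We denote by $\mathcal F_\nu$ the set of $(X,S)$ that satisfy (1) for some $y$.

Global convergence of IIPMs for linear optimization goes back to Kojima, Megiddo and Mizuno [8]. Polynomial IIPMs for SDO were given by Zhang [22] and by Potra and Sheng [14]. Roos [15] introduced an IIPM with full Newton steps, and Mansouri and Roos [11] carried it over to SDO.

Kheirfam [7] studied the full Nesterov-Todd (NT) step [13] induced by the kernel function $\frac12(t-1)^2$, and we use the same step. For $X,S\succ0$ and $\mu>0$, let $D\succ0$ be defined by $D^2SD^2=X$, and put
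$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$
The eigenvalues of $V^2$ are those of $XS/\mu$, and proximity to the center is measured by $\sigma=\|E-V\|_F$. The step from level $\nu$ to level $(1-\theta)\nu$ is the unique solution of
$$\mathcal A\Delta X=\theta\nu r_p^0,\qquad \mathcal A^*\Delta y+\Delta S=\theta\nu r_d^0,\qquad D_X+D_S=E-V.\tag{2}$$

The algorithms in [7, 11, 15] reduce the gap and the residuals at one rate, so that $\mu=\nu$. They need $O(n\log(1/\nu))$ steps, provided that a $0$-solution with $X^*+S^*\preceq\xi E$ exists. Recent full-step work has the same order in $n$ [9], and Gu and Roos [5] refuted a conjecture that would have improved it.

In SDO, however, a $0$-solution often fails to exist although $\varepsilon$-solutions exist for every $\varepsilon>0$. Section 3 of [7] sets out to find an $\varepsilon$-solution whenever there is one, but its complexity theorem does not cover this case. Tsuchiya, Lourenço, Muramatsu and Okuno [19] proved that the algorithms of [14, 22] still drive the gap and the residuals to zero, unless one of the problems is strongly infeasible. That result is qualitative. Sremac, Woerdeman and Wolkowicz [17] related the singularity degree to the convergence of an infeasible central path as a function of its parameter. We ask how many *steps* are needed on such problems, and whether equal rates are the right choice.

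Both answers depend on the function
$$R(\varepsilon)=\min\{\mathrm{Tr}(X+S):\ (X,y,S)\text{ is an }\varepsilon\text{-solution}\}.$$
Our only standing assumption is the following.

**(A)** *An $\varepsilon$-solution exists for every $\varepsilon>0$.*

This is equivalent to neither problem being strongly infeasible; see the remark after Lemma 5. Under (A), $1+R(\varepsilon)=\Theta(\varepsilon^{-\rho})$ for a rational $\rho\ge0$. We prove three results.

1. With $\mu=\nu^\kappa$, $0<\kappa\le1$, and an adaptive $\theta$, the step (2) gives linear convergence exactly when $\kappa\le1-\rho$. Otherwise the algorithm takes $\Theta(\nu^{-(\rho+\kappa-1)/2})$ steps. No method that follows segments in the sets $\mathcal F_\nu$ with gap $O(\nu^\kappa)$ improves this order, whatever its directions and neighborhoods. For equal rates and $\rho>0$, the cost of an $\varepsilon$-solution is therefore $\Theta(\sqrt{R(\varepsilon)})$.
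2. A self-adjusting update of $\mu$ keeps the gap $O(\nu^{1-\rho})$ and takes $O((1+\rho)\sqrt n\log(1/\nu))$ steps. If $\rho>0$, no smaller order of the gap allows linear convergence along segments or arcs of fixed degree.
3. If (P) is feasible and (D) is strictly feasible, then $1-\rho$ is the Hölder exponent of the optimal value. Its least value for singularity degree $d$ is $2^{-d}$.

Asymptotic statements refer to a fixed instance and exact arithmetic. Unspecified constants may depend on the instance. The upper bounds in Lemmas 9 and 10 are non-asymptotic.

Several ideas come from earlier work:

- Treating $\nu$ and $\mu$ as independent parameters is due to Mizuno, Todd and Ye [12].
- Omitting the centering steps follows Roos [16].
- Lemma 4 is a two-level form of the usual orthogonality argument for bounding the iterates [8, 11].
- Lower bounds by counting segments appear in [1], and semialgebraic arguments for central paths in [6, 19].
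- The factor $\sqrt n$ is known for self-dual embeddings [21, 10], which we do not use.

The paper proceeds as follows. Section 2 defines $\rho$ and a potential on the sets $\mathcal F_\nu$. Subsections 3.1–3.3 present the algorithm and its upper bounds. Subsection 3.4 limits the step of an arbitrary method, Subsection 3.5 evaluates $\rho$, and Subsection 3.6 contains the main theorem and examples. Section 4 concludes.

## 2. An Analysis of the Perturbed Problems

### 2.1. Preliminary Results

If both problems of a primal-dual pair are strictly feasible, then their feasible pairs with zero gap form a nonempty compact set [3]. We also need two further known results.

**Lemma 1.** (Tarski-Seidenberg and Puiseux; see [2]) *A function defined from polynomial inequalities by finitely many quantifiers is semialgebraic. A semialgebraic $f:(0,t_0)\to\mathbb R$ is, for small $t$, either zero or the sum of a convergent series $\sum_{i\ge i_0}c_it^{i/N}$ with $c_{i_0}\neq0$, where $i_0$ and $N\ge1$ are integers.*

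The *singularity degree* of a feasible problem is the least number of facial reduction steps that make it strictly feasible [4, 18]. It is at most one when the following holds: some $\Omega\succeq0$ is orthogonal to every point of the affine constraint set, and that set contains a matrix $Y^\circ\succeq0$ whose range is $\ker\Omega$.

**Lemma 2.** (Sturm [18]; see also [4]) *Let (P) be feasible with singularity degree $d$. If $X_\eta$ is bounded as $\eta\to0$, with $\mathcal AX_\eta=b$ and $X_\eta\succeq-\eta E$, then the distance from $X_\eta$ to the feasible set of (P) is $O(\eta^{2^{-d}})$.*

The next lemma defines the exponent $\rho$.

**Lemma 3.** *There is a rational $\rho\ge0$ with $1+R(\varepsilon)=\Theta(\varepsilon^{-\rho})$ as $\varepsilon\to0$. Moreover, $\rho=0$ if and only if a $0$-solution exists.*

**Proof.** The $\varepsilon$-solutions of bounded trace form a compact set, so the minimum defining $R$ is attained. The function $1+R$ is semialgebraic and at least $1$, so Lemma 1 gives $\rho$. If $R$ is bounded, a cluster point of minimizers as $\varepsilon\to0$ is a $0$-solution. The converse is clear. $\square$

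Dividing $b$ and $C$ by $\xi$ changes traces, residuals and gaps by constant factors. Hence $\rho$ does not depend on $\xi$.

Fix $a\ge1$ such that every $v\in\mathbb R^m$ equals $\mathcal AU$ for some $U$ with $\|U\|_2\le a\|v\|$. For each $\varepsilon$-solution $(\hat X,\hat y,\hat S)$ there are then $U,W\in S^n$ with
$$\mathcal A(\hat X+U)=b,\qquad \mathcal A^*\hat y+\hat S+W=C,\qquad \|U\|_2,\ \|W\|_2\le a\varepsilon.\tag{3}$$
We abbreviate $\hat R(\nu)=R(\nu/(2a))$. This function is nonincreasing.

### 2.2. Properties of a Potential

Choose $\bar X$ with $\mathcal A\bar X=b$, and put $B_p=E-\bar X$ and $B_d=E-C$. Define the affine function
$$\Phi(X,S,\nu)=B_d\bullet(X-E)+B_p\bullet(S-E)+(1-\nu)B_p\bullet B_d.\tag{4}$$
It vanishes at the starting point.

**Lemma 4.** *Let $(X,S)\in\mathcal F_\nu$ and $(X',S')\in\mathcal F_{\nu'}$ have potentials $\Phi,\Phi'$ and gaps $g,g'$. Then*
$$(X-X')\bullet(S-S')=(\nu-\nu')(\Phi-\Phi').\tag{5}$$
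*Consequently,*
$$(1-\nu)\Phi=\mathrm{Tr}(X+S)-n-g,\tag{6}$$
$$\Phi\le\Phi'+\frac{g+g'}{\nu-\nu'}\qquad\text{if }\nu'<\nu.\tag{7}$$

**Proof.** By (1), $X-X'-(\nu-\nu')B_p$ lies in the kernel of $\mathcal A$, and $S-S'-(\nu-\nu')B_d$ lies in the range of $\mathcal A^*$. Their inner product is zero, and expanding it gives (5). Taking $(X',S',\nu')=(E,E,1)$ gives (6). Since $X\bullet S'\ge0$ and $X'\bullet S\ge0$, the left side of (5) is at most $g+g'$, which gives (7). $\square$

**Lemma 5.** *Let $0<\nu\le1$. Then $\mathcal F_{\nu/2}$ contains a positive definite pair, and every point of $\mathcal F_\nu$ with gap $g$ satisfies*
$$\Phi\le4\hat R(\nu)+7n+\frac{2g}{\nu}.\tag{8}$$

**Proof.** Put $\nu'=\nu/2$. Take a $(\nu'/a)$-solution $(\hat X,\hat y,\hat S)$ of trace $\hat R=\hat R(\nu)$, with $U,W$ as in (3), and set
$$X'=(1-\nu')(\hat X+U)+\nu'E,\qquad S'=(1-\nu')(\hat S+W)+\nu'E.$$
Then $0\prec X'\preceq\hat X+\nu E$ and $0\prec S'\preceq\hat S+\nu E$, and $(X',S')\in\mathcal F_{\nu'}$. It follows that
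$$\mathrm{Tr}(X'+S')\le\hat R+2n,\qquad g'\le\tfrac12\nu+\nu\hat R+n\nu^2.$$
By (6), $\Phi'\le2\hat R+4n$. Now (7) yields $\Phi\le4\hat R+6n+1+2g/\nu$. $\square$

The construction of the positive definite pair uses only the smallness of the residuals of $(\hat X,\hat y,\hat S)$. It therefore works whenever both affine constraint sets are at distance zero from the cone, that is, when neither problem is strongly infeasible. The zero-gap pairs of $\mathcal F_t$ are then $O(t)$-solutions, so (A) holds. Conversely, (A) and (3) exclude strong infeasibility.

For $0<t\le\frac12$ we can now define
$$\varphi(t)=\min\{\Phi(X,S,t):\ (X,S)\in\mathcal F_t,\ X\bullet S=0\}.$$

**Lemma 6.** *Let $\rho>0$. Then $\varphi$ is smooth for small $t$, and $(-1)^i\varphi^{(i)}(t)$ is positive and of order $\Theta(t^{-\rho-i})$ as $t\to0$, for every fixed $i\ge0$.*

**Proof.** A zero-gap pair in $\mathcal F_t$ is an $(r_0t)$-solution, where $r_0=\max\{1,\|r_p^0\|,\|r_d^0\|_F\}$. For small $t$, (6) and (8) thus give
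$$R(r_0t)-n\le\varphi(t)\le4\hat R(t)+7n.$$
Hence $\varphi(t)=\Theta(t^{-\rho})$. Since $\varphi$ is semialgebraic, its series in Lemma 1 has leading term $ct^{-\rho}$ with $c>0$. Termwise differentiation finishes the proof. $\square$

## 3. A Full NT Step IIPM and Its Complexity

### 3.1. Description of the Algorithm

The solution of (2) is affine in $\theta$. Hence
$$\omega(\theta)^2=\|D_X\|_F^2+\|D_S\|_F^2$$
is a convex quadratic, obtained by solving one linear system with two right-hand sides. For $\theta=0$ the matrices $D_X$ and $D_S$ are orthogonal, so $\omega(0)=\sigma$. We put
$$\bar\theta=\frac1{30\sqrt n},\qquad u=\frac\mu\nu.$$
A step is called *long* if $\theta=\bar\theta$, and *short* otherwise.

**Algorithm 1: A Full NT Step IIPM with Adaptive $\theta$.**

> **Input:** a final level $\nu_{\rm end}\in(0,1)$, and either Rule A with $\kappa\in(0,1]$ or Rule B.
>
> **begin**
>
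> $X:=E$; $y:=0$; $S:=E$; $\nu:=1$; $\mu:=1$; $u:=1$;
>
> **while** $\nu>\nu_{\rm end}$ **do**
>
> 1. Let $\theta$ be the largest number in $[0,\bar\theta]$ with $\omega(\theta)\le\frac14$.
> 2. Solve (2), and set $(X,y,S):=(X,y,S)+(\Delta X,\Delta y,\Delta S)$ and $\nu:=(1-\theta)\nu$.
> 3. Under Rule A, set $u:=\nu^{\kappa-1}$. Under Rule B, set $u:=u/(1-\bar\theta)$ after a short step, and $u:=\max\{1,(1-\bar\theta)u\}$ after a long step.
> 4. Set $\mu:=u\nu$.
>
> **end.**

Rule A gives $\mu=\nu^\kappa$, and $\kappa=1$ is the coupling used in [7]. Under both rules, $u\ge1$.

### 3.2. Analysis of One Step

**Lemma 7.** *Every step has $\theta>0$. Every iterate satisfies $X,S\succ0$, $\sigma\le\frac18$ and $X\bullet S\le\frac32n\mu$. On the segment to the next iterate, the gap is at most $2n\mu$.*

**Proof.** Initially $\sigma=0$. Suppose that $X,S\succ0$ and $\sigma\le\frac18$. Then $\omega(0)<\frac14$, so $\theta>0$. Also $\|V\|_F\le\sqrt n+\frac18$, so $X\bullet S=\mu\|V\|_F^2\le\frac32n\mu$. For $0\le\alpha\le1$,
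$$\mu(V+\alpha D_X)\bullet(V+\alpha D_S)\le\mu\left(\sqrt n+\tfrac38\right)^2\le2n\mu.$$
Since $V\succeq\frac78E$ and $\omega\le\frac14$, the new iterates $X^+$ and $S^+$ are positive definite.

The matrix $X^+S^+/\mu$ is similar to $M=(V+D_X)(V+D_S)$, whose eigenvalues $\lambda_i$ are positive. By (2), the symmetric part of $M-E$ is $V-E+D_{XS}$, where
$$D_{XS}=\tfrac12(D_XD_S+D_SD_X),\qquad \|D_{XS}\|_F\le\tfrac12\omega^2\le\tfrac1{32}.$$
As in [7], the skew-symmetric part can only lower the trace of the square. Therefore
$$\sum_i(\lambda_i-1)^2=\mathrm{Tr}\big((M-E)^2\big)\le\|V-E+D_{XS}\|_F^2\le\left(\tfrac5{32}\right)^2,$$
and so
$$\Big(\sum_i(\sqrt{\lambda_i}-1)^2\Big)^{1/2}\le\frac{5/32}{1+\sqrt{27/32}}<0.082.$$
Under either rule, $s=\mu/\mu^+$ lies in $[1-\bar\theta,(1-\bar\theta)^{-2}]$, so $|\sqrt s-1|\le1/(29\sqrt n)$. The new matrix $V$ has eigenvalues $\sqrt{s\lambda_i}$. Thus
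$$\sigma^+\le0.082\sqrt s+|\sqrt s-1|\sqrt n\le0.082\cdot\tfrac{30}{29}+\tfrac1{29}<\tfrac18.\qquad\square$$

The following lemma shows that a step with small $\theta$ must raise the potential by a large amount.

**Lemma 8.** *Let $u$ be the value before a step. Then*
$$\Phi^+-\Phi\ge\frac{3u}{128\,\theta}\quad\text{for a short step},\qquad \Phi^+-\Phi\ge-\frac{u}{256\,\bar\theta}\quad\text{for a long step}.$$

**Proof.** By (5), $\mu D_X\bullet D_S=\Delta X\bullet\Delta S=-\theta\nu(\Phi^+-\Phi)$. Since $\sigma^2=\omega^2+2D_X\bullet D_S$, we get
$$\Phi^+-\Phi=\frac{u(\omega^2-\sigma^2)}{2\theta}.$$
A short step has $\omega=\frac14$, so $\omega^2-\sigma^2\ge\frac3{64}$. Every step has $\omega^2\ge\frac12\sigma^2$, so $\omega^2-\sigma^2\ge-\frac1{128}$. $\square$

### 3.3. Upper Bounds for the Number of Steps

By (8) and Lemma 7, every iterate satisfies
$$\Phi\le4\hat R(\nu)+7n+3nu.\tag{9}$$

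**Lemma 9.** *Under Rule A, the number of steps needed to obtain $\nu\le2^{-J}$ is at most*
$$54\sqrt n\,J+12\sum_{j=0}^{J-1}\sqrt{2^{-j(1-\kappa)}\,\hat R(2^{-j-2})}.$$

**Proof.** Fix $j\ge0$, and consider the first $N$ steps that start at a level in $(2^{-j-1},2^{-j}]$. Put $u_j=2^{j(1-\kappa)}$ and $\hat R_j=\hat R(2^{-j-2})$. These steps satisfy
$$u_j\le u\le2u_j,\qquad \sum\theta\le\log2+\bar\theta<\tfrac34.$$
So at most $3/(4\bar\theta)=22.5\sqrt n$ of them are long. By Lemma 8, the long ones lower $\Phi$ by at most $6nu_j$ in total.

Before the first of the $N$ steps we have $\Phi\ge-5n$. For $j=0$ this holds because $\Phi=0$. For $j\ge1$ it follows from (6), since $\nu\le\frac12$ and $g\le\frac32n$.

After the last step we have $\nu\ge2^{-j-2}$ and $u\le4u_j$, so (9) gives $\Phi\le4\hat R_j+7n+12nu_j$. Summing Lemma 8, we obtain
$$\frac{3u_j}{128}\sum_{\rm short}\frac1\theta\le4\hat R_j+30nu_j.$$
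By the Cauchy-Schwarz inequality, the number $N_s$ of short steps satisfies
$$N_s^2\le\Big(\sum_{\rm short}\theta\Big)\Big(\sum_{\rm short}\frac1\theta\Big)\le\frac{128\hat R_j}{u_j}+960n.$$
Hence $N\le54\sqrt n+12\sqrt{\hat R_j/u_j}$. In particular, the algorithm leaves this range of levels. Summing over $j$ gives the claim. $\square$

**Lemma 10.** *Under Rule B, if the $k$th iterate has level $\nu$, then*
$$X\bullet S\le\nu\big(3n+\hat R(\nu)\big),\qquad k\le30\sqrt n\,\log\frac{2+\hat R(\nu)/(4n)}{\nu^2}.$$

**Proof.** Put $H=\Phi-20nu$. Note that $u$ is always a nonnegative integer power of $1/(1-\bar\theta)$. Lemma 8 gives three cases.

- A short step changes $H$ by at least $(\frac{90}{128}-\frac{20}{29})\sqrt n\,u>0$.
- A long step with $u>1$ changes $H$ by at least $(\frac23-\frac{30}{256})\sqrt n\,u>0$.
- A long step with $u=1$ lowers $H$ by at most $\frac{30}{256}\sqrt n$.

We claim that $H\ge-24n$ at each iterate with $u=1$. If $\nu\le\frac12$, then $g\le\frac34n$, and (6) gives $\Phi\ge-4n$. If $\nu>\frac12$, fewer than $(\log2)/\bar\theta<21\sqrt n$ long steps have been taken. Then $H$ has fallen by less than $3n$ from its initial value $-20n$. This proves the claim.

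For an arbitrary iterate, $H$ has not decreased since the last iterate with $u=1$. Thus $H\ge-24n$ always. Combining this with (9), we get $17nu\le4\hat R(\nu)+31n$, and so
$$u\le2+\frac{\hat R(\nu)}{4n}.$$
The bound on the gap now follows from Lemma 7.

Finally, suppose that $N_l$ of the first $k$ steps are long and $N_s$ are short. Then $\nu\le(1-\bar\theta)^{N_l}$ and $u\ge(1-\bar\theta)^{N_l-N_s}$. Hence $u/\nu^2\ge(1-\bar\theta)^{-k}\ge e^{k\bar\theta}$, which bounds $k$. $\square$

### 3.4. Upper Bound for $\theta$ in an Arbitrary Method

We now leave Algorithm 1. An *arc of degree $r$* is a map $t\mapsto(X(t),S(t))\in\mathcal F_t$, defined on a closed interval of levels, whose entries are polynomials in $t$ of degree at most $r$. A straight step that lowers the level is an arc of degree one. No centrality is required, and the matrices may be singular. Put
$$e(1)=2,\qquad e(r)=2r+2\quad(r\ge2).$$

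**Lemma 11.** *Let $\rho>0$ and $r\ge1$. There are $\bar\nu>0$ and $c>0$, depending only on the instance and $r$, with the following property. Let $0<\nu\le\bar\nu$, $0<\theta\le\frac12$ and $G>0$. If the gap is at most $G$ on an arc of degree $r$ over $[(1-\theta)\nu,\nu]$, then*
$$\theta^{e(r)}\le c\,G\,\nu^{\rho-1}.\tag{10}$$

**Proof.** Choose $\bar\nu\le\frac14$ so that the estimates of Lemma 6 hold on $(0,2\bar\nu]$ for $i\le r+1$. Let $\Phi(t)$ be the potential along the arc, and put $\delta=\theta\nu$. We apply (7) to a point of the arc and to the minimizers that define $\varphi(t\pm h)$. For $h>0$ with $t\pm h\in(0,2\bar\nu]$, this gives
$$\varphi(t+h)-\frac Gh\le\Phi(t)\le\varphi(t-h)+\frac Gh.\tag{11}$$

First let $r=1$, with end points $(X,S)$ at level $\nu$ and $(X',S')$ at level $\nu-\delta$. The gap at the midpoint is at most $G$, so (5) yields
$$\delta\big(\Phi(\nu-\delta)-\Phi(\nu)\big)=-(X-X')\bullet(S-S')\le(X+X')\bullet(S+S')\le4G.$$
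Using (11) at both ends with $h=\delta/3$, we obtain
$$\delta\big(\varphi(\nu-\tfrac23\delta)-\varphi(\nu-\tfrac13\delta)\big)\le10G.$$
By Lemma 6, the left side is at least a positive constant times $\delta^2\nu^{-\rho-1}=\theta^2\nu^{1-\rho}$. This is (10).

Now let $r\ge2$, and put $w=(G\nu^{\rho-1})^{1/2}$. If $w\ge\frac14$, then (10) holds for any $c\ge16$. Otherwise take $h=w\nu$ in (11), so that $t\pm h\in[\nu/4,2\nu]$. Lemma 6 then gives
$$|\Phi(t)-\varphi(t)|=O(w\nu^{-\rho})$$
along the arc.

By (4), $\Phi(t)$ is a polynomial of degree at most $r$. Its $(r+1)$st difference with spacing $\delta/(r+1)$ is therefore zero, and the same difference of $\varphi$ is $O(w\nu^{-\rho})$. By the mean value theorem, the latter difference equals $(\delta/(r+1))^{r+1}\varphi^{(r+1)}(\zeta)$ for some $\zeta\in[\nu/2,\nu]$. By Lemma 6, its modulus is at least a positive constant times $\theta^{r+1}\nu^{-\rho}$. Hence $\theta^{r+1}=O(w)$, which is (10). $\square$

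### 3.5. Value of $\rho$

**Lemma 12.** *Let (P) be feasible and (D) strictly feasible, and put*
$$p(\eta)=\inf\{C\bullet X:\ \mathcal AX=b,\ X\succeq-\eta E\}.$$
*There is a largest $\gamma\in(0,1]$ with $p(0)-p(\eta)=O(\eta^\gamma)$ as $\eta\to0$, and $\rho=1-\gamma$. If (P) has singularity degree $d$, then $\rho\le1-2^{-d}$.*

**Proof.** Let $0<\eta\le1$. The problem defining $p(\eta)$ is strictly feasible. So is its dual, which maximizes $b^Ty-\eta\mathrm{Tr}\,S$ over the feasible set of (D). Let $X_\eta$ and $(y_\eta,S_\eta)$ be optimal, and put $Z=X_\eta+\eta E$. Then $Z\succeq0$ and $Z\bullet S_\eta=0$.

If $(y^\circ,S^\circ)$ is strictly feasible for (D), then
$$S^\circ\bullet Z\le p(0)-b^Ty^\circ+\mathrm{Tr}\,S^\circ.$$
So $Z$ is bounded, and consequently $p(\eta)\to p(0)$. Lemma 1 now gives the exponent $\gamma$, and Lemma 2 gives $\gamma\ge2^{-d}$.

By weak duality, $b^Ty_\eta\le p(0)$. Hence $\mathrm{Tr}\,S_\eta\le(p(0)-p(\eta))/\eta=O(\eta^{\gamma-1})$. Since $(Z,y_\eta,S_\eta)$ is an $O(\eta)$-solution, we get $\rho\le1-\gamma<1$.

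For the reverse inequality, take an $\eta/(2a)$-solution $(\hat X,\hat y,\hat S)$ of trace $\hat R(\eta)$, with $U,W$ as in (3). Put $Y=\hat X+U+\eta E$, so that $\frac\eta2E\preceq Y\preceq\hat X+2\eta E$. From $(Z-Y)\bullet(S_\eta-\hat S-W)=0$ we obtain
$$\tfrac\eta2\mathrm{Tr}\,S_\eta\le Y\bullet S_\eta\le-Z\bullet W+Y\bullet(\hat S+W)\le\tfrac\eta2\mathrm{Tr}\,Z+\tfrac\eta2+2\eta\hat R(\eta)+2n\eta^2.$$
Thus $\mathrm{Tr}\,S_\eta=O(\eta^{-\rho})$. Since $(y_\eta,S_\eta)$ is also feasible in the dual problem for $2\eta$,
$$p(\eta)-p(2\eta)\le\eta\,\mathrm{Tr}\,S_\eta=O(\eta^{1-\rho}).$$
Summing over $\eta/2,\eta/4,\dots$ gives $p(0)-p(\eta)=O(\eta^{1-\rho})$. Therefore $\gamma\ge1-\rho$. $\square$

The second part of the next lemma concerns the class of problems studied in [20].

**Lemma 13.** *If (P) and (D) are feasible, then $\rho\le1$. If, in addition, their optimal values differ and both have singularity degree at most one, then $\rho=1$.*

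**Proof.** Applying (7) with a fixed point of $\mathcal F_0$ gives $\varphi(t)\le O(1/t)$. By Lemma 6, $\rho\le1$.

Now suppose that $\rho<1$ and that both singularity degrees are at most one. We show that the optimal values agree. Take $\varepsilon$-solutions $(\hat X,\hat y,\hat S)$ of trace $R(\varepsilon)$, with $U,W$ as in (3), and note that $\varepsilon R(\varepsilon)\to0$.

Let $Y$ be either $\hat X+U$ or $\hat S+W$, and let $\Omega$ and $Y^\circ$ be as in Subsection 2.1 for the corresponding problem. We have $Y+a\varepsilon E\succeq0$ and $\Omega\bullet Y=0$. So the diagonal block of $Y$ on the range of $\Omega$ is $O(\varepsilon)$, and the off-diagonal block is $O(\sqrt{\varepsilon(1+R(\varepsilon))})=o(1)$.

Thus $Y$ is at distance $o(1)$ from the space of matrices supported on $\ker\Omega$. This space meets the affine constraint set, which contains $Y$. Hence their intersection contains a matrix $\bar Y=Y+o(1)$. For fixed $\delta\in(0,1)$ and small $\varepsilon$, the matrix $(1-\delta)\bar Y+\delta Y^\circ$ is positive semi-definite, and so it is feasible.

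On the product of the two affine sets, $X\bullet S=C\bullet X-b^Ty$ is an affine function of $(X,S)$. Its value at $(\hat X+U,\hat S+W)$ is at most $\varepsilon+a\varepsilon R(\varepsilon)+na^2\varepsilon^2=o(1)$. The feasible pair just constructed therefore has gap at most $\delta X^\circ\bullet S^\circ+o(1)$, where $X^\circ$ and $S^\circ$ are the two matrices $Y^\circ$. Letting $\varepsilon\to0$ and then $\delta\to0$ shows that the optimal values agree. $\square$

### 3.6. Complexity Analysis

Let $N(\nu)$ be the number of steps that Algorithm 1 takes to reach a level at most $\nu$. We can now state the main result.

**Theorem 14.** *Fix an instance in which neither (P) nor (D) is strongly infeasible. Let $0<\kappa\le1$ and $\beta=\rho+\kappa-1$. The following hold as $\nu\to0$.*

*(i) Under Rule A,*
$$N(\nu)=\begin{cases}\Theta(\log(1/\nu)),&\kappa\le1-\rho,\\[2pt] \Theta(\nu^{-\beta/2}),&\kappa>1-\rho.\end{cases}$$
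*If $\kappa<1-\rho$, then $N(\nu)\le54\sqrt n\log_2(1/\nu)+O(1)$.*

*(ii) Let $\kappa>1-\rho$, $K>0$ and $r\ge1$. Suppose that the levels in $[\nu,1]$ are covered by arcs of degree $r$ on which $X(t)\bullet S(t)\le Kt^\kappa$. Then there are at least $c\,\nu^{-\beta/e(r)}$ arcs, where $c>0$ depends only on the instance, $\kappa$, $K$ and $r$. For segments, this bound is $c\,\nu^{-\beta/2}$.*

*(iii) Under Rule B, the gap at level $\nu$ is $O(\nu^{1-\rho})$, and*
$$N(\nu)\le30(2+\rho)\sqrt n\log(1/\nu)+O(1).$$
*If $\rho>0$, no sequence of arcs of fixed degree with gap $o(t^{1-\rho})$ covers $[\nu,1]$ with $O(\log(1/\nu))$ arcs.*

**Proof.** We begin with (ii), where $\rho>0$. Let $2\nu\le\bar\nu$, and apply Lemma 11 with $G=K(2\nu)^\kappa$ to the part of an arc over $[\nu,2\nu]$. That part covers an interval of length $O(\nu^{1+\beta/e(r)})$. The whole interval has length $\nu$, and (ii) follows.

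For (i), the $j$th term of the sum in Lemma 9 is $O(2^{j\beta/2})$. Taking $J=\lceil\log_2(1/\nu)\rceil$ gives all the upper bounds. The logarithmic lower bound follows from $\theta\le\bar\theta$. By Lemma 7, the steps are segments with gap at most $3nt^\kappa$ at level $t$. So (ii) supplies the lower bound when $\beta>0$.

The first assertion of (iii) follows from Lemmas 3 and 10. For the second, Lemma 11 shows that the largest fraction of $[\nu,2\nu]$ covered by one arc tends to zero. Hence the number of arcs meeting $[2^{-j-1},2^{-j}]$ tends to infinity with $j$. Among the intervals with large $j$, each arc meets at most two. The total count is therefore not $O(\log(1/\nu))$. $\square$

The arcs in (ii) need not be joined, so any amount of centering at a fixed level is free.

For Newton-type steps, the gap condition in (ii) needs checking only at the end points. Indeed, suppose that a straight step satisfies $X\bullet\Delta S+S\bullet\Delta X\le K'X\bullet S$ with a fixed $K'\ge0$. If its end gaps are $g$ and $g'$, the gap at the fraction $\alpha$ of the step is at most $(2+K')((1-\alpha)g+\alpha g')$. Since $t^\kappa$ is concave, the condition at the ends implies it along the step, with $(2+K')K$ in place of $K$.

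The feasibility steps of [7] are covered with $\kappa=1$. Along such a step, the gap is
$$\mu\big(\|V\|_F^2+\alpha V\bullet(E-V)+\alpha^2D_X\bullet D_S\big)=O(\nu),$$
because $D_X\bullet D_S\le\sigma^2/4$. Hence, if $\rho>0$, that algorithm cannot continue indefinitely with any fixed $\theta$ and $\xi$.

When the primal feasible set is bounded, the lower bound also allows different primal and dual step lengths.

**Corollary 15.** *Let the feasible set of (P) be nonempty and bounded. Then Theorem 14(ii) remains true if $X(t)\succeq0$ satisfies the primal equation in (1) at level $t$, while $S(t)\succeq0$ satisfies the dual equation at any level $\tilde t\in[0,Kt^\kappa]$.*

**Proof.** By boundedness, $\mathcal A^*y\succ0$ for some $y$. So (A) holds, and the matrices $X\succeq0$ of all primal levels in $[0,1]$ are uniformly bounded. Define $\Phi$ by (4), using the primal level. For two points whose primal and dual levels differ by $\Delta t$ and $\Delta\tilde t$, the proof of Lemma 4 gives
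$$\Delta X\bullet\Delta S=\Delta t\,\Delta\Phi+(\Delta\tilde t-\Delta t)\,B_d\bullet(\Delta X-\Delta t\,B_p).$$
The last term is $O(\nu^\kappa)$ for all points compared in the proof of Lemma 11. Thus (10) holds with $G+O(\nu^\kappa)$ in place of $G$, which suffices for (ii). $\square$

The first example shows that the slowdown occurs in a standard model.

**Example 1.** *Let $n\ge3$, and let $\mathbf 1$ be the all-ones vector. The semi-definite relaxation of graph bisection is*
$$\min\{C\bullet X:\ X_{ii}=1\ (1\le i\le n),\ \ \mathbf 1^TX\mathbf 1=0,\ \ X\succeq0\}.$$
*For almost every $C$, if this problem has an optimal solution of rank at least two, then $\rho=\frac12$.*

**Proof.** The dual is strictly feasible. The matrices $\Omega=\mathbf 1\mathbf 1^T$ and $Y^\circ=(nE-\Omega)/(n-1)$ show that the singularity degree is at most one. So $\rho\le\frac12$ by Lemma 12.

Write an optimal $X^*$ of rank $q\ge2$ as the Gram matrix of unit vectors $x_1,\dots,x_n$ spanning $\mathbb R^q$. These vectors sum to zero. Suppose that $f=\sum_jC_{1j}x_j$ is not a multiple of $x_1$, and choose $w\perp x_1$ with $w^Tf<0$. Replacing $x_1$ by $x_1+tw$ violates the equations by $O(t^2)$ and changes the objective by $2t\,w^Tf+O(t^2)$. After a correction as in (3), this shows that $\gamma\le\frac12$ in Lemma 12. Thus $\rho=\frac12$.

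It remains to consider the set of $C$ that have an optimal solution of rank at least two, with $f$ a multiple of $x_1$ for every such solution. This set is semialgebraic, hence measurable. Adding $z\mathbf 1^T+\mathbf 1z^T$ to $C$ leaves the optimal set unchanged and adds $\sum_jz_jx_j$ to $f$. Since $q\ge2$, the result is a multiple of $x_1$ only for $z$ in a proper affine subspace. By Fubini's theorem, the set has measure zero. $\square$

The second example uses a constraint pattern of Sturm [18]. It shows that the bound in Lemma 12 is attained.

**Example 2.** *Let $d\ge1$, and index $X\in S^{d+1}$ by $0,\dots,d$. The problem*
$$\min\{-X_{01}:\ X_{00}=1,\ \ X_{dd}=0,\ \ X_{ii}=X_{0,i+1}\ (1\le i<d),\ \ X\succeq0\}$$
*has singularity degree $d$, a strictly feasible dual, and $\rho=1-2^{-d}$.*

**Proof.** Facial reduction removes the rows $d,d-1,\dots,1$ in $d$ steps and leaves a single feasible point, of value $0$. The feasible set is bounded, so the dual is strictly feasible. By Lemma 12, $\gamma\ge2^{-d}$.

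Put $z_0=1$, $z_d=\sqrt\eta$, and $z_i=\sqrt{z_{i+1}}$ for $1\le i<d$. Subtract $\eta$ from the last diagonal entry of $zz^T$. The resulting matrix $X$ satisfies the equations and $X\succeq-\eta E$, and its objective value is $-\eta^{2^{-d}}$. Hence $\gamma=2^{-d}$. Lemma 12 now gives $\rho$ and excludes a smaller singularity degree. $\square$

Table 1 collects the consequences of Theorem 14(i).

**Table 1.** Behavior of Algorithm 1 under Rule A

| Instance | $\rho$ | Steps for $\kappa=1$ | Linear convergence for |
|---|---|---|---|
| A $0$-solution exists | $0$ | $\Theta(\log(1/\nu))$ | $\kappa\le1$ |
| Example 1, under its conditions | $1/2$ | $\Theta(\nu^{-1/4})$ | $\kappa\le1/2$ |
| Example 2 | $1-2^{-d}$ | $\Theta(\nu^{-(1-2^{-d})/2})$ | $\kappa\le2^{-d}$ |
| Both problems feasible with singularity degree one, and different optimal values | $1$ | $\Theta(\nu^{-1/2})$ | no $\kappa>0$ |

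## 4. Conclusion

For every SDO pair without strong infeasibility, one exponent $\rho$ fixes the order of the iteration count of Algorithm 1. Equal rates for the gap and the residuals give linear convergence only when $\rho=0$. Otherwise they cost the square root of the size of the smallest $\varepsilon$-solution, and no choice of straight steps with that coupling does better. A gap of order $\nu^{1-\rho}$ restores linear convergence of the residuals, and Rule B finds this order by itself. When $\rho<1$, the gap then converges linearly as well.

The lower bounds require the stated control of the gap along each step. We have not shown that their exponent is sharp for arcs of degree $r\ge2$. Different primal and dual step lengths are covered only under the hypotheses of Corollary 15.
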